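# Ill-Conditioning That Cannot Be Divided Among Sparse Factors: Limits of the Divide-and-Iterate Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear system whose matrix is a product can be solved by iterating on each factor, at a speed set by the worst-conditioned one. With $d$ dense factors, a condition number $\kappa$ can always be cut to $\kappa^{1/d}$. We show that, for some sparse matrices, sparse square factors gain almost nothing, wherever their nonzeros are placed. First, we give explicit $n\times n$ matrices with at most three nonzeros per row and column and any prescribed $\kappa>1$. For large $n$, every exact factorization in which the maximum numbers of nonzeros per row have product at most $n^{1/11}$ contains a factor with condition number $\Omega(\kappa/\log^{3/2}n)$, even after diagonal scaling. Second, the same holds, with $n^c$ and $\log^3n$, for the adjacency matrix of almost every regular graph of fixed degree at least three, with a complex shift in the spectral bulk and $\kappa$ up to order $n^{1-\varepsilon}$. Third, for a further sparse family, two factors with at most $cn^2/\kappa^{22}$ nonzeros improve the randomized Gauss–Seidel rate by a factor of at most $O(\log^3n)$.

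**Keywords:** Gauss–Seidel algorithm; matrix factorization; condition number; sparse matrices; lower bounds

## 1. Introduction

Large matrices in data analysis are often stored as products $V=WH$. The system $Vy=c$ then divides into $Wx=c$ and $Hy=x$, and both parts can be iterated at once. Ma, Needell and Ramdas [1] developed this idea for the Kaczmarz algorithm and observed that the factors can be much better conditioned than their product. Chang, Wu and Wang [2] gave a parallel Gauss–Seidel version, which they call divide-and-iterate. Its speed is governed by $\varrho_{\max}=\max(\varrho_W,\varrho_H)$, the worse of the two contraction factors. They close by asking how $V$ should be factorized to make $\varrho_{\max}$ as small as possible.

If storage is free, the singular value decomposition answers this question and takes the square root of the condition number. Storage, however, is a main reason to use an iterative method, and a sparse matrix generally has dense singular vectors. The substantial question is whether sparse factors can share the ill-conditioning of a sparse matrix. If they always could, every sparse system would, after preprocessing, be solvable polynomially faster than the standard iteration bounds allow.

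Earlier work gives some reason for hope. Symmetric diagonally dominant matrices can be approximately represented by chains of sparse, well-conditioned operators [3,4]. Known limitations do not settle the general question. The decay of inverses [5] restricts factors that respect a prescribed geometry, but an arbitrary sparse factor may connect any two unknowns. Kyng and Zhang [6] proved hardness for structured systems relative to general ones. Kelner et al. [7] used expanders to bound the power of preconditioning in a different problem, sparse regression. Closest in form are the lower bounds of Kumar and Volk [8] for products of sparse matrices. Those concern matrices having no sparse factorization at all, whereas a sparse $V$ always has the factorization $V=IV$.

The main contribution of this work is an unconditional negative answer for square factors.

- **Any number of factors.** For an explicit sparse matrix, one factor in every exact factorization keeps the whole condition number up to $O(\log^{3/2}n)$, provided the maximum row counts have product at most $n^{1/11}$ and $n$ is large (Theorem 1). For fixed $d\ge6$, the threshold of $n^{\Theta(1/d)}$ nonzeros per row is sharp up to the constant in the exponent (Proposition 2).
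- **Typical graphs.** With a product of row counts at most $n^c$ and a loss of $O(\log^3n)$, the same holds for damped Helmholtz matrices in the spectral bulk of random regular graphs, with damping at least $n^{-1+\varepsilon}$ (Theorem 2).
- **Two factors and total storage.** There are sparse matrices, with condition number of any order up to $n^{\varepsilon/23}$, for which $n^{2-\varepsilon}$ nonzeros buy at most a polylogarithmic improvement of the Gauss–Seidel rate. This result extends to approximate factors used as a preconditioner (Theorem 3).

To our knowledge, these are the first such bounds for factors with arbitrary sparsity patterns.

Section 2 solves the problem without a storage limit. Section 3 defines the three families. Section 4 proves the lower bounds, Section 5 discusses time and memory, and Section 6 concludes.

## 2. Factorized Systems and the Gauss–Seidel Algorithm

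### 2.1. Rates and Sparsity

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_0$ for the number of nonzeros of a vector. Let $\sigma_{\min}(A)$ be the least nonzero singular value of $A$. Define

$$\kappa(A)=\frac{\|A\|}{\sigma_{\min}(A)},\qquad \tau(A)=\frac{\|A\|_F^2}{\sigma_{\min}(A)^2},\qquad \varrho_A=1-\frac1{\tau(A)}.$$

The randomized Gauss–Seidel algorithm picks a column with probability proportional to its squared norm and minimizes the residual in that coordinate. On a consistent system, each step multiplies the expected squared residual by at most $\varrho_A$ [9]. The mean error along the last singular vector contracts by exactly $\varrho_A$. Thus $\tau(A)$ is the order of the worst-case number of steps needed to halve the error.

For invertible $A$, let $\kappa^*(A)$ be the infimum of $\kappa(D_1AD_2)$ over invertible diagonal $D_1,D_2$. Let $s(A)$ be the largest number of nonzeros in a row of $A$. A product $A_1\cdots A_d$ of invertible complex $n\times n$ matrices is an **$S$-sparse factorization** if

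$$s(A_1)s(A_2)\cdots s(A_d)\le S.$$

No other restriction is placed on $d$, on the patterns, or on the entries.

In Sections 3–5, $V$ is invertible and vectors are rows unless stated otherwise. Padding $V$ with zero rows and columns puts it in the low-rank setting of [2] and merely pads its full-rank factors. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. The Best Factorization Without a Storage Limit

**Proposition 1.** *Let $V$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$. Over factorizations $V=WH$ with inner dimension $k$,*

$$\min\max\{\tau(W),\tau(H)\}=\frac{\sigma_1+\dots+\sigma_k}{\sigma_k}.$$

**Proof.** The standard nuclear-norm inequality gives $\sum_i\sigma_i\le\|W\|_F\|H\|_F$. Since $V^\dagger=H^\dagger W^\dagger$, we also have $\sigma_k\ge\sigma_{\min}(W)\sigma_{\min}(H)$. Hence $\tau(W)\tau(H)\ge(\sum_i\sigma_i/\sigma_k)^2$. Equality holds when the diagonal matrix of the compact singular value decomposition is split into two square roots. □

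Splitting that diagonal matrix into $d$ equal roots gives $d$ factors with condition number $\kappa(V)^{1/d}$.

## 3. Sparse Systems That Resist Division

### 3.1. Butterfly Systems

Let $n=2^L$, and index coordinates by binary words $u=u_1\dots u_L$. Put $\operatorname{tail}(u)=u_1\dots u_{L-1}$ and $\operatorname{head}(u)=u_2\dots u_L$. Define

$$N_{uv}=\begin{cases}2^{-1/2}(-1)^{u_1v_L},&\operatorname{head}(u)=\operatorname{tail}(v),\\0,&\text{otherwise.}\end{cases}$$

This is one stage of Good's fast Walsh–Hadamard transform [10]. If $F$ is the orthogonal $2\times2$ Hadamard matrix, then

$$(x_1\otimes\dots\otimes x_L)N=x_2\otimes\dots\otimes x_L\otimes x_1F.\tag{1}$$

Therefore $N$ is orthogonal, $N^{2L}=I$, and both $1$ and $-1$ are eigenvalues. For $|k|\le L$, the nonzero entries of $N^k$ have modulus $2^{-|k|/2}$, so

$$|xN^kx^*|\le2^{-|k|/2}\|x\|_0\|x\|^2.\tag{2}$$

For $0<r<1$, the *butterfly matrix* is

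$$V=I-rN,\qquad \kappa(V)=\frac{1+r}{1-r}.\tag{3}$$

It has at most three nonzeros in each row and column.

### 3.2. Systems on Random Regular Graphs

Fix $\Delta\ge3$, $E\in(-2,2)$ and $\varepsilon\in(0,1)$, and put $q=\Delta-1$. Let $\mathcal A$ be $q^{-1/2}$ times the adjacency matrix of a uniformly random simple $\Delta$-regular graph on $n$ vertices. The *damped Helmholtz matrix* is

$$V=\mathcal A-(E+i\eta)I,\qquad n^{-1+\varepsilon}\le\eta\le1.\tag{4}$$

Always $\kappa(V)\le C/\eta$. With high probability this is the exact order, by eigenvalue rigidity [11, Theorem 1.1]. Constants for this family may depend on $\Delta,E,\varepsilon$.

### 3.3. Cyclic Systems

Let $K,L\ge2$ be integers, and put $M=K^2$, $p=2^L$ and $n=(M+1)p$. Let $N$ be the $p\times p$ butterfly stage. For diagonal sign matrices $\Sigma_t$, with $t$ taken modulo $M+1$, let $U$ have the block $\Sigma_tN$ in position $(t,t+1)$ and zeros elsewhere. Then $U$ is orthogonal. The *cyclic matrix* is

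$$V=I-(1-\delta)U,\qquad\delta=1/K.\tag{5}$$

It has three nonzeros in each row and column. Lemma 5 will choose the signs.

## 4. Convergence Studies

### 4.1. Auxiliary Lemmas

The argument for many factors resembles division with remainder. We divide each partial product by $V$, using a sparse quotient. At some factor the remainder changes from nonzero to zero, and we show that this factor is ill-conditioned.

Call a matrix $\Psi$ an **$(S,\gamma)$-witness** for $V$ if, for some $T\ge S$, the following hold.

- **(P1)** Every $h$ with $\|h\|_0\le S$ can be written as $h=g+yV$, where $\|y\|_0\le T$ and $\|g\|\le\|g\Psi\|$.
- **(P2)** If $\|y\|_0\le2ST$, then $\|yV\Psi\|\le\gamma\|yV\|$.
- **(P3)** Some coordinate vector $e$ satisfies $\|e\Psi\|\ge1$.

**Lemma 1.** *Suppose $V$ has an $(S,\gamma)$-witness and $s(Y)\le S$. Every $S$-sparse factorization $YV=A_1\cdots A_d$ has a factor with $\kappa^*(A_j)\ge1/\gamma$.*

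**Proof.** We may assume $\gamma<1$. Put $H_j=A_{j+1}\cdots A_d$, so that $H_0=YV$, $H_d=I$ and $s(H_j)\le S$. Apply (P1) to each row to write

$$H_j=G_j+Y_jV,\qquad s(Y_j)\le T.$$

For $j=0$, choose $G_0=0$ and $Y_0=Y$. If $G_d$ were zero, every coordinate vector would equal $yV$ with $\|y\|_0\le T$, and (P2) would contradict (P3).

Let $j\ge1$ be the first index with $G_j\ne0$. Since $A_jH_j=H_{j-1}=Y_{j-1}V$,

$$A_jG_j=ZV,\qquad Z=Y_{j-1}-A_jY_j,\qquad s(Z)\le2ST.$$

Take invertible diagonal $D_1,D_2$, and set $A=D_1A_jD_2$ and $G=D_2^{-1}G_j$. The inequality of (P1) holds for each row of $G$. The inequality of (P2) holds for each row of $AG=D_1ZV$. Therefore

$$\sigma_{\min}(A)\|G\|_F\le\|AG\Psi\|_F\le\gamma\|AG\|_F\le\gamma\|A\|\|G\|_F.\tag{6}$$

As $G\ne0$, the lemma follows. □

**Lemma 2.** *Let $n\ge2^{71}S^{10}$ and $J=5\lceil\log_2S\rceil+30$. The butterfly matrix has an $(S,\gamma)$-witness with $\gamma=40J^{3/2}/\kappa(V)$.*

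**Proof.** The hypothesis gives $2J\le L-1$. Put $T=2S^2(J+1)^2$ and $\lambda=\lceil\log_2S\rceil$. Then

$$T2^{-J/2}\le2(5\lambda+31)^22^{-\lambda/2-15}\le1/16,\tag{7}$$

because the middle expression decreases for $\lambda\ge0$.

Let $P=(2L)^{-1}\sum_{k=0}^{2L-1}N^k$ be the orthogonal projector onto the fixed space of $N$, and set $\Psi=2\sqrt{2L}\,P$. Then

$$V\Psi=(1-r)\Psi,\qquad\|x\Psi\|^2=4\sum_{-L<k\le L}xN^kx^*.\tag{8}$$

For the coordinate vector of the word $0\dots0$, the $k$-th term of the sum is $2^{-|k|/2}$. This proves (P3).

*Property (P1).* Let $\|h\|_0\le S$ and $\ell=L-1-J$. Let $\mathcal W$ consist of all contiguous subwords of length $\ell$ of the words $\operatorname{head}(u)$ with $h_u\ne0$. Thus $|\mathcal W|\le S(J+1)$. Let $\Gamma$ be the set of words of length $L-1$ all of whose subwords of length $\ell$ lie in $\mathcal W$. Since $2\ell\ge L-1$, such a word is determined by its first and last subwords. Hence $2|\Gamma|\le T$.

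The set $\Omega=\{u:\operatorname{head}(u)\in\Gamma\}$ contains the support of $h$ and has at most $T$ elements. Let $y$ be supported on $\Omega$ and solve $y_\Omega(I-rN_{\Omega\Omega})=h_\Omega$. This is possible because $r<1$. The remainder $g=h-yV$ vanishes on $\Omega$ and equals $ryN$ elsewhere. It is therefore supported on

$$\partial=\{u:\operatorname{tail}(u)\in\Gamma,\ \operatorname{head}(u)\notin\Gamma\},\qquad|\partial|\le T.$$

We claim that $(N^k)_{uv}=0$ for $u,v\in\partial$ and $1\le k\le J$. Otherwise $\operatorname{tail}(v)$ begins with $u_{k+1}\dots u_L$, so it contains $u_{J+2}\dots u_L$. This is the last subword of length $\ell$ of $\operatorname{head}(u)$. All the other such subwords occur in $\operatorname{tail}(u)$. Thus $\operatorname{head}(u)\in\Gamma$, a contradiction.

By this claim, (2), (7) and (8),

$$\|g\Psi\|^2\ge4\Big(1-2T\sum_{k>J}2^{-k/2}\Big)\|g\|^2\ge4\Big(1-\frac5{16}\Big)\|g\|^2\ge\|g\|^2.$$

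*Property (P2).* Let $\|y\|_0\le2ST$. By (7), $\|y\|_0\le2^{J-1}$, so (2) gives $|yN^{2J}y^*|\le\|y\|^2/2$. Consequently

$$\tfrac12\|y\|\le\|y(I-r^{2J}N^{2J})\|=\Big\|yV\sum_{k=0}^{2J-1}r^kN^k\Big\|\le2J\|yV\|.$$

In (8), bound the terms with $|k|<2J$ by $\|y\|^2$ and the others by (2). This gives $\|y\Psi\|^2\le4(4J+3)\|y\|^2\le25J\|y\|^2$. Hence

$$\|yV\Psi\|=(1-r)\|y\Psi\|\le20(1-r)J^{3/2}\|yV\|.$$

Finally, $1-r\le2/\kappa(V)$. □

We turn to random graphs. For $z=E+i\eta$, let $R(z)=(\mathcal A-zI)^{-1}$. Let $m=m(z)$ be the root of $m^2+zm+1=0$ with positive imaginary part, and put

$$\zeta=-m/\sqrt q,\qquad\mu=m/(1-\zeta^2).$$

For $0<\eta\le2$, we have $|m|<1$, $|m'(z)|\le C$, $\operatorname{Im}m\ge c$ and $\operatorname{Im}\mu\ge c$. On the infinite $\Delta$-regular tree, the resolvent entry between vertices at distance $\ell$ is $\mu\zeta^\ell$. Let $(B_\ell)_{uv}$ count the nonbacktracking walks of length $\ell$ from $u$ to $v$ in our graph.

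We use results of Huang and Yau [12], in the form given in [11, Theorems 1.1 and 2.4]. For every sufficiently small fixed $\alpha_0>0$, there is $\beta>0$ such that the following hold with probability $1-o(1)$.

- **(F1)** Let $n^{-1+\varepsilon}\le\eta\le2$, and let $u,v$ be any vertices. Take the union of the balls of radius $\alpha_0\log n$ around $u$ and $v$, and attach infinite trees to make it $\Delta$-regular. The $(u,v)$ resolvent entry of this graph is within $n^{-\beta}$ of $R(z)_{uv}$. Also, $|n^{-1}\operatorname{tr}R(z)-\mu|\le n^{-\beta}$.
- **(F2)** Apart from the eigenvalue of the constant vector, all eigenvalues of $\mathcal A$ have modulus at most $2+n^{-\beta}$.

**Lemma 3.** *There is $\alpha>0$ such that, with $J=\lfloor\alpha\log n\rfloor$, the following hold with probability $1-o(1)$ for all $n^{-1+\varepsilon}\le\eta\le2$.*

*(a) A subgraph with $v\le\sqrt n$ vertices has at most $v+v/(2J+2)$ edges.*

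*(b) The entries of $B_\ell$ are at most $2$ for $\ell\le J$. Every entry of $R(z)-\mu\sum_{\ell=0}^J\zeta^\ell B_\ell$ is $O(q^{-J/2})$. Some diagonal entry of $R(z)$ has imaginary part at least $c$.*

*(c) If $\eta\le1$ and $\mathcal I$ is a set of at most $q^{J/4}$ vertices, then*

$$\|R(z)_{\mathcal I\mathcal I}\|\le CJ^2,\qquad\|(R(z)-R(z+i\eta))_{\mathcal I\mathcal I}\|\le C(\eta J^3+q^{-J/4}).$$

**Proof.** (a) Use the configuration model, which is simple with probability bounded away from zero [13]. For $v\le\sqrt n$ and $v+k\le\Delta v/2$, the expected number of $v$-sets spanning at least $v+k$ edges is at most

$$\binom nv2^{\Delta v}\Big(\frac{\Delta v}{\Delta n/2}\Big)^{v+k}\le C^vn^{-k/2}.$$

Take $k=\lfloor C_0v/\log n\rfloor+1$ with $C_0$ large. The sum over $v$ is $O(n^{-1/4})$. Thus, with high probability, every such subgraph has at most $v+C_0v/\log n$ edges. This gives (a) for small $\alpha$.

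(b) A connected graph of radius $\rho$ with two independent cycles has a subgraph with at most $4\rho+1$ vertices and more edges than vertices. For small $\alpha_0$, the preceding bound therefore shows that each component of the graph in (F1) has at most one cycle.

In such a graph, at most two nonbacktracking walks of any given length join two given vertices. Passing to the universal cover, its resolvent entry is $\mu\sum\zeta^{\text{length}}$, summed over these walks. The walks longer than $J$ contribute $O(q^{-J/2})$. Choose $\alpha<\alpha_0$ so small that $n^{-\beta}\le q^{-J/2}$ and $q^J\le n$. The entrywise estimate follows from (F1), and the last assertion follows from its trace estimate.

(c) The recurrence for nonbacktracking walks gives, for $\ell\ge1$,

$$B_\ell=q^{\ell/2}\big(\mathcal U_\ell(\mathcal A/2)-q^{-1}\mathcal U_{\ell-2}(\mathcal A/2)\big),$$

where $\mathcal U_\ell$ is the Chebyshev polynomial of the second kind and $\mathcal U_{-1}=0$. For $\ell\le J$, (F2) bounds the norm of $B_\ell$ on the complement of the constant vector by $C(\ell+1)q^{\ell/2}$. The constant vector contributes at most $2q^\ell|\mathcal I|/n\le2q^{\ell/2}$ to the submatrix on $\mathcal I$. Hence

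$$\|(B_\ell)_{\mathcal I\mathcal I}\|\le C(\ell+1)q^{\ell/2}.$$

The coefficient $\mu\zeta^\ell$ is $O(q^{-\ell/2})$, and its derivative in $z$ is $O((\ell+1)q^{-\ell/2})$. The error in (b) has norm $O(q^{-J/4})$ on $\mathcal I$. Summing over $\ell$ proves both bounds. □

**Lemma 4.** *On the event of Lemma 3, let $n$ be large, let $S\le n^c$ be an integer, and let $\eta J^3\le c$, where $c$ is a small constant. Then the matrix (4) has an $(S,C\eta J^3)$-witness.*

**Proof.** Put $T=4SJ$. We may assume $2(\Delta+1)ST\le q^{J/4}$. Write $R=R(z)$ and $\Psi_0=\eta^{3/2}R^2$. For real $t$,

$$\frac{\eta^3}{(t^2+\eta^2)^2}\ge\frac13\cdot\frac{\eta}{t^2+\eta^2}-\frac16\cdot\frac{2\eta}{t^2+4\eta^2}.$$

By the spectral theorem and Lemma 3(c), every $x$ with $\|x\|_0\le q^{J/4}$ satisfies

$$\|x\Psi_0\|^2\ge\tfrac16\operatorname{Im}(xRx^*)-C(\eta J^3+q^{-J/4})\|x\|^2.\tag{9}$$

*Enlarging the support.* Let $\|h\|_0\le S$, and start with $\Omega=\operatorname{supp}h$. Call a nonbacktracking walk a *return* if it has length at most $J+2$, has both ends in $\Omega$, and visits a vertex outside $\Omega$. While a return exists, add the vertices of a shortest one to $\Omega$.

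Each step adds at most $J+1$ vertices. It adds more edges than vertices, because every new vertex meets at least two new edges and some new edge meets the old set. After $t\le3S+1$ steps, Lemma 3(a) gives $t-S\le(S+t)/2$. Thus the process stops within $3S$ steps, and $|\Omega|\le T$.

*The remainder.* Write the edges leaving $\Omega$ as $(u,u')$, with $u\in\Omega$. Their outer ends $u'$ are distinct, since there is no return. Let the diagonal matrix $D_\partial$ count these edges at each $u$. Choose $y$, supported on $\Omega$, with

$$y_\Omega\big(\mathcal A_{\Omega\Omega}-zI-(m/q)D_\partial\big)=h_\Omega.$$

This is the boundary condition of the tree extension in [12]. The matrix is invertible because its imaginary part is negative definite. With $w_{u'}=-y_u/\sqrt q$, the remainder is

$$g=h-yV=\sum_{(u,u')}w_{u'}(e_{u'}-\zeta e_u),\qquad\|g\|^2\le(\Delta+1)\|w\|^2.$$

Let $v$ lie in $\Omega$ or be adjacent to it. A nonbacktracking walk from $u'$ to $v$ of length between $1$ and $J$ must first step to $u$. Otherwise, prepending $u$ and, if necessary, appending the neighbor of $v$ in $\Omega$ would produce a walk containing a return. It follows that

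$$(B_\ell)_{u'v}=(B_{\ell-1})_{uv}-\mathbf 1_{\{\ell=2,\ v=u'\}}\qquad(1\le\ell\le J).$$

Substitute this in Lemma 3(b) and use $\mu(1-\zeta^2)=m$. The sums cancel, leaving

$$\big((e_{u'}-\zeta e_u)R\big)_v=m\,\mathbf 1_{\{v=u'\}}+O(q^{-J/2}).$$

Hence $gRg^*=(m+O(Tq^{-J/2}))\|w\|^2$, and so $\operatorname{Im}(gRg^*)\ge c_1\|g\|^2$ for a constant $c_1>0$. Some coordinate vector satisfies the same inequality, by Lemma 3(b). When $\eta J^3$ is small enough, (9) shows that a constant multiple $\Psi$ of $\Psi_0$ satisfies (P1) and (P3).

*Property (P2).* Let $\|y\|_0\le2ST$. The supports of $y$ and $yV$ together have at most $q^{J/4}$ vertices. Since $y=(yV)R$, Lemma 3(c) gives $\|y\|\le CJ^2\|yV\|$. Moreover,

$$\|yV\Psi_0\|^2=\eta^3\|yR\|^2=\eta^2\operatorname{Im}(yRy^*)\le C\eta^2J^2\|y\|^2.$$

Together these give (P2) with $\gamma=C\eta J^3$. □

The last lemma uses an inequality of Rudelson and Vershynin [14, Lemma 3.5]. Let $x_1,\dots,x_k\in\mathbb R^\nu$ be columns with entries bounded by $b$, where $2\le k\le\nu$, and let $\epsilon_i$ be independent random signs. After rescaling, their inequality implies

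$$\mathbb E\max_{|\mathcal I|\le s}\Big\|\Big(\sum_i\epsilon_ix_ix_i^\top\Big)_{\mathcal I\mathcal I}\Big\|\le Cb\sqrt s\,\log^2\nu\,\Big\|\sum_ix_ix_i^\top\Big\|^{1/2}.\tag{10}$$

For the cyclic system, define

$$\Phi_\theta=M^{-1/2}\sum_{k=0}^{M-1}e^{-ik\theta}U^k,\qquad\Lambda=2L^{3/2}.$$

**Lemma 5.** *There is an absolute constant $c>0$ such that, with $s_0=cp/M^8$, some choice of signs satisfies*

$$\|x\Phi_\theta\|\le\|x\Phi_0\|+\Lambda|\theta|\|x\|$$

*for all real $\theta$ and all $x$ with $\|x\|_0\le s_0$.*

**Proof.** We may assume $s_0\ge1$. Choose the signs independently at random. For $2L\le k<M$, let $\omega_{t,k}$ be the largest norm of a submatrix of the $(t,t+k)$ block of $U^k$ with at most $s_0$ rows and $s_0$ columns.

This block equals $X_1\Sigma_{t+L}X_2$, where $X_1$ consists of its first $L$ stages. Both $X_1$ and $X_2$ are orthogonal and independent of $\Sigma_{t+L}$. A product of $L$ signed stages has all entries equal to $\pm p^{-1/2}$, since exactly one walk of length $L$ joins any two words. This applies to $X_1$, and also to $X_2$ if $k=2L$. If $k>2L$, condition on all signs except $\Sigma_{t+2L}$. Each entry of $X_2$ is then a Rademacher sum with variance $1/p$. In either case,

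$$\mathbb E\max_{u,v}|(X_2)_{uv}|\le C\sqrt{L/p}.$$

Apply (10), conditionally on $X_1$ and $X_2$, to the columns of $\binom{X_1}{X_2^\top}$ with $s=2s_0$. The unsigned sum has norm $2$, and the signed sum has $X_1\Sigma_{t+L}X_2$ as an off-diagonal block. Thus $\mathbb E\omega_{t,k}\le CL^{5/2}\sqrt{s_0/p}$. For small $c$, some choice of signs therefore satisfies

$$\sum_{t,k}k^2\omega_{t,k}\le CM^4L^{5/2}\sqrt{s_0/p}\le L^3.$$

Fix a unit vector $x$ with $\|x\|_0\le s_0$, and consider

$$f(\theta)=\|x\Phi_\theta\|^2=\sum_{|k|<M}(1-|k|/M)e^{-ik\theta}xU^kx^*.$$

For $2L\le k<M$, we have $|xU^kx^*|\le\sum_t\omega_{t,k}$. Hence $|f''|\le2(\sum_{k=1}^{2L-1}k^2+L^3)\le8L^3$.

Since $f\ge0$ on the real line, Taylor's formula gives the classical inequality $(f')^2\le2f\sup|f''|$. Thus $\sqrt f$ is $\Lambda$-Lipschitz. □

### 4.2. Convergence Analysis

**Theorem 1.** *Let $V$ be the butterfly matrix (3), with any $0<r<1$, and let $n\ge2^{71}S^{10}$. Every $S$-sparse factorization $V=A_1\cdots A_d$ satisfies*

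$$\max_j\kappa^*(A_j)\ge\frac{\kappa(V)}{40\,(5\lceil\log_2S\rceil+30)^{3/2}}.$$

*The same bound holds for $S$-sparse factorizations of $YV$ whenever $s(Y)\le S$.*

**Proof.** Combine Lemmas 1 and 2. □

**Theorem 2.** *Fix $\Delta\ge3$, $|E|<2$ and $0<\varepsilon<1$. There is $c>0$ such that the following holds with probability $1-o(1)$. For every $\eta\in[n^{-1+\varepsilon},1]$, every $n^c$-sparse factorization $V=A_1\cdots A_d$ of the matrix (4) satisfies*

$$\max_j\kappa^*(A_j)\ge\frac{c\,\kappa(V)}{\log^3n}.$$

*The same bound holds for $n^c$-sparse factorizations of $YV$ whenever $s(Y)\le n^c$.*

**Proof.** Recall that $\kappa(V)\le C/\eta$. If $\eta J^3$ is below the constant in Lemma 4, combine that lemma with Lemma 1. Otherwise $\kappa(V)=O(\log^3n)$, and the claim follows from $\kappa^*\ge1$. □

For factorizations of $V$ itself, both theorems remain true when sparsity is counted by columns. Indeed, the matrix (4) equals its transpose, and reversing words permutes the matrix (3) into its transpose.

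The case $d=1$ limits the benefit of any sparse approximate inverse $Y$. It also shows that a logarithmic loss is necessary in the last assertion of Theorem 1. The choice $Y=\sum_{i=0}^{k-1}r^iN^i$ is allowed with $S=2^k+1$ and gives $YV=I-r^kN^k$, whose condition number is $O(1+\kappa(V)/k)$.

The next theorem restricts only the total number of nonzeros, so some rows and columns may be dense.

**Theorem 3.** *For all integers $K,L\ge2$, there is a cyclic matrix (5) with $K/3\le\kappa(V)\le2K$ and the following property. If invertible $n\times n$ matrices $W,H$ each have at most $cn^2/K^{22}$ nonzeros, where $c>0$ is absolute, then*

$$\kappa(W^{-1}VH^{-1})^2\,\max\{\tau(W),\tau(H)\}\ge\frac{\tau(V)}{7200\,L^3}.\tag{11}$$

*In particular, if $V=WH$, then*

$$1-\varrho_{\max}\le7200\,(\log_2n)^3\,(1-\varrho_V).$$

**Proof.** Take the signs from Lemma 5. There are $M+1$ layers, so $\operatorname{tr}U^k=0$ for $0<|k|\le M$. Thus $\|\Phi_\theta\|_F^2=n$. Also,

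$$V\Phi_0=\delta(I-U^M)+\delta U\Phi_0,\qquad\text{so}\qquad\|V\Phi_0\|_F\le3\delta\sqrt n.\tag{12}$$

It follows that $\delta\le\sigma_{\min}(V)\le3\delta$. Since $1\le\|V\|\le2$ and $n\le\|V\|_F^2\le2n$, we obtain the stated bounds on $\kappa(V)$ and

$$nK^2/9\le\tau(V)\le2nK^2.\tag{13}$$

Choose $c$ so that $cn^2/K^{22}\le s_0n/M^2$. Then at most $n/M^2$ rows of $H$ have more than $s_0$ nonzeros. As $\|\Phi_\theta\|\le\sqrt M$, these rows contribute at most $\delta\sqrt n\|H\|\le2\delta\sqrt n\|HV^{-1}\|$ to $\|H\Phi_\theta\|_F$. For the other rows, use Lemma 5 and (12). This gives

$$\|H\Phi_\theta\|_F\le5\delta\sqrt n\,\|HV^{-1}\|+\Lambda|\theta|\|H\|_F.\tag{14}$$

The same inequality holds for $W^*$. Because $V$ is normal, $\|W^*V^{-1}\|=\|V^{-1}W\|$.

Write $V=WXH$, and rescale $W$ so that $\|X\|=1$. Put $\chi=\kappa(X)=\|X^{-1}\|$ and

$$a=\frac{\|H\|_F}{\sqrt n},\quad a'=\frac{\|W\|_F}{\sqrt n},\quad b=\chi\|W^{-1}\|,\quad b'=\chi\|H^{-1}\|.$$

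Then $\|HV^{-1}\|\le b$ and $\|V^{-1}W\|\le b'$. With $Q=\max\{ab',a'b\}$, the left side of (11) equals $nQ^2$. Moreover $aa'\ge1$, since $n=\operatorname{tr}V\le\|W\|_F\|H\|_F$.

For $0\le\theta\le\pi/2$, the vanishing traces give

$$|\operatorname{tr}(\Phi_\theta^*V\Phi_\theta)|=n\,|1-(1-\delta)(1-1/M)e^{i\theta}|\ge n\sin\theta.$$

The left side is at most $\|W^*\Phi_\theta\|_F\|H\Phi_\theta\|_F$. By (14),

$$\sin\theta\le(5\delta b+\Lambda\theta a)(5\delta b'+\Lambda\theta a').$$

Choose $\theta=1/(4\Lambda^2aa')\le1/4$. Then $\sin\theta\ge3\theta/4$ and $bb'\le Q^2/(aa')=4\Lambda^2\theta Q^2$. Expanding the product and dividing by $\theta$ gives

$$\tfrac34\le u^2+u+\tfrac14,\qquad u=10\delta\Lambda Q.$$

Hence $u\ge1/3$, so $nQ^2\ge nK^2/(3600L^3)$. By (13), this proves (11). □

## 5. Complexity Analysis

### 5.1. Time-Complexity Analysis

On the cyclic matrix, halving the error by Gauss–Seidel takes order $nK^2$ steps in the worst case, each of constant cost. By Proposition 1, dense factors reduce the number of steps per subsystem to $O(nK)$.

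Suppose $K\le n^{1/24}$. By Theorem 3, any factorization into two square factors either has a subsystem that needs $\Omega(nK^2/\log^3n)$ steps, or has $\Omega(nK^2)$ nonzeros. In the second case, reading the factors already takes the order of the original cost. The total saving is thus at most $O(\log^3n)$, even if the factors are supplied for free.

Inequality (11) also covers a split preconditioner $WH\approx V$ whose factors are solved iteratively. The outer Richardson iteration on the normal equations is governed by $\kappa(W^{-1}VH^{-1})^2$, and the inner solves by $\max\{\tau(W),\tau(H)\}$. Within the storage bound, the product of these two quantities cannot fall below $\tau(V)$ by more than $O(\log^3n)$.

For more than two factors, the Gauss–Seidel step count obeys the following bound, with a loss polynomial in $S$.

**Corollary 1.** *Let $V$ be block diagonal, with identical butterfly blocks whose order $n_1$ is the least power of two with $n_1\ge2^{71}S^{10}$. Every $S$-sparse factorization $V=A_1\cdots A_d$ satisfies $\sum_j\tau(A_j)\ge c\,\tau(V)/S^{13}$, where $c>0$ is absolute.*

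**Proof.** Take $J,\gamma$ from Lemma 2, and note that $J^3\le CS$ and $\tau(V)\le n\kappa(V)^2$. If $\gamma\ge1$, the claim follows from $\tau(A_1)\ge n$.

Otherwise put $\xi^2=1/(2S\gamma^2)$. Call column $i$ of $A_j$ *heavy* if its norm exceeds $\xi\sigma_{\min}(A_j)$. There are at most $\sum_j\tau(A_j)/\xi^2$ heavy columns. For each, mark the at most $S$ blocks that meet the support of row $i$ of $H_j=A_{j+1}\cdots A_d$.

Suppose some block is unmarked. Repeat the proof of Lemma 1 using only the columns of each $H_j$ in that block, and give zero rows the remainder zero. The rows of $G_j$ at heavy indices then vanish. Deleting the heavy columns of $A_j$ leaves a matrix of norm at most $\sqrt S\,\xi\,\sigma_{\min}(A_j)$. So (6) gives $1\le\gamma\sqrt S\,\xi=2^{-1/2}$, a contradiction.

All $n/n_1$ blocks are therefore marked, and $\sum_j\tau(A_j)\ge n\xi^2/(n_1S)\ge cn\kappa(V)^2/S^{13}$. □

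### 5.2. Memory-Complexity Analysis

For large $n$, Theorem 1 applies to $d$ factors with up to $n^{1/(11d)}$ nonzeros per row. The next result shows that this dependence on $d$ is correct.

**Proposition 2.** *For $1\le k\le L$, the butterfly matrix is a product of $3k$ real matrices. Each has at most $\max\{L,2n^{1/k}\}$ nonzeros per row and column, and condition number at most $\kappa(V)^{1/k}$.*

**Proof.** Choose an orthogonal $O$ with $OFO^\top=\operatorname{diag}(1,-1)$, and put $Q=O^{\otimes L}$. By (1), $\Pi=QNQ^\top$ is a signed permutation matrix whose cycles have length at most $L$.

The binomial series defines a real normal matrix $(I-r\Pi)^{1/k}$. It is block diagonal along these cycles and has condition number $\kappa(V)^{1/k}$. Dividing the $L$ tensor positions into $k$ groups writes $Q$ as a product of $k$ orthogonal matrices, each with at most $2^{\lceil L/k\rceil}$ nonzeros per row and column. Now use

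$$V=Q^\top\big[(I-r\Pi)^{1/k}\big]^kQ.\qquad\square$$

Thus, for fixed $d\ge6$, the best attainable condition number stays within a polylogarithmic factor of $\kappa(V)$ up to $n^{1/(11d)}$ nonzeros per row. It falls to $\kappa(V)^{O(1/d)}$ at $n^{O(1/d)}$ nonzeros per row.

## 6. Conclusions

The factorization question of [2] has a closed-form answer when storage is unlimited. Under a storage limit, no factorization rule can guarantee a substantial gain for all sparse matrices. For two square factors and subpolynomial condition numbers, the obstruction persists up to nearly quadratic storage. For any number of factors whose row counts have a product below a small power of $n$, it occurs on explicit matrices and on damped Helmholtz systems over almost all regular graphs of fixed degree.

These results are asymptotic, and their constants have not been optimized. They concern factorizations and do not bound all algorithms: the butterfly system, for example, can be solved by a fast transform. Theorems 1 and 2 require exact factorizations and bounds on maximum row or column counts. Whether comparable bounds hold for three or more factors under a limit on total storage, or for approximate products, remains open.
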